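\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\mR{{\mathbb R}}
\def\bU{\bar U}\def\bV{\bar V}
\def\cU{{\cal U}}\def\cV{{\cal V}}\def\cE{{\cal E}}\def\cF{{\cal F}}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\tr{{\rm tr}\,}\def\diag{{\rm diag}}

\title{\textbf{Causal Inference (C-inf) --- exact worst case phase transitions of the \emph{nonconvex} $\ell_p^*$ relaxations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In block causal inference (C-inf), a rank-$\beta n$ matrix of size $n\times n$ must be recovered from its first $\eta n$ rows and columns. Capponi and Stojnic located the worst case phase transition (PT) of nuclear norm minimization for this problem. We locate the PT of Schatten quasi-norm ($\ell_p^*$) minimization for every $0<p\le1$. It is
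\[
\beta_p(\eta)=\Big(\sqrt{\eta(1-\gamma_p)}-\sqrt{\gamma_p(1-\eta)}\Big)_+^2,
\qquad
\gamma_p=\sup_{a,b>0,\ a^p+b^p=1}\frac{ab}{1-a+b}.
\]
The exponents $p=1,\frac23,\frac12$, which correspond to minimum norm factorizations of depth $2,3,4$, give $\gamma_p=\frac12,\ 3-2\sqrt2,\ \frac2{27}$. For the symmetric worst case matrices we also find the unique global minimizer above the PT, with its exact error and rank. Both results rest on sharp inequalities that reduce the nonconvex completion problem, in any dimension, to the completion of a $2\times2$ matrix.
\end{abstract}

\noindent{\bf Index Terms: Causal inference; Matrix completion; Schatten quasi-norms; Phase transitions; Deep matrix factorization.}

\section{Introduction}

Causal inference (C-inf) with panel data asks what a group of treated units would have done without the treatment. Standard approaches include unconfoundedness \cite{IR}, synthetic control \cite{ADH}, and matrix completion \cite{ABDIK,ADSS}. In the last of these, the untreated outcomes form a low rank matrix, and a treatment that starts at a common time hides one block of it.

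Capponi and Stojnic \cite{CS1} determined when minimizing the nuclear norm $\ell_1^*$ recovers this block. For Haar distributed row and column spaces, their worst case phase transition (PT) is $\beta=\frac12-\sqrt{\eta-\eta^2}$ for $\eta\ge\frac12$, where $\beta$ is the relative rank and $\eta$ the relative time of the treatment. They went on to treat independent singular vectors \cite{CS2} and approximately low rank matrices \cite{CS3}, again for $\ell_1^*$. Minimizing the rank $\ell_0^*$ succeeds in the much larger region $\beta<\eta$. The quasi-norms $\ell_p^*$ that join these two objectives are defined in \cite{CS1} but not analyzed there. We ask how the PT moves as $p$ goes from $1$ to $0$.

Existing results for $p<1$ do not answer this. Recovery guarantees for Schatten quasi-norms typically assume a null space or restricted isometry property \cite{MBS,YS}. A block mask has neither, because it annihilates some rank one matrices. The statistical bounds of \cite{RT,SLC} control an error and do not locate a threshold. For sparse vectors and Gaussian measurements, \cite{Sto} gives lower bounds on the thresholds. The choice of an unknown corner that minimizes the operator norm is classical \cite{Par}, and a $2\times2$ matrix with one missing entry was used in \cite{RC} to separate rank minimization from quasi-norm minimization. We are not aware of a published exact PT for any Schatten quasi-norm with $p<1$ when the rank is proportional to the dimension.

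Our main contribution is the exact worst case PT for all $0<p\le1$ (Theorem \ref{thm:pt}), together with the global minimizer beyond it (Theorem \ref{thm:min}). For $p<1$ the true matrix can lose to a distant competitor while remaining a local minimizer, so a first order condition such as that of \cite{CS1} cannot locate the PT. We replace it by a global inequality (Theorem \ref{thm:ineq}). Its proof splits off one factor of the competitor at a time. Each factor lowers $1/p$ by $\frac12$, and after finitely many steps the problem is convex.

\section{Mathematics of nonconvex causal inference}

\subsection{The $\ell_p^*$ relaxations}

For $0<p\le\infty$, let $\|X\|_p=\ell_p^*(X)$ be the $\ell_p$ (quasi-)norm of the singular values of $X$. The mask $M\in\mR^{n\times n}$ has $M_{ij}=0$ if $i>l_1$ and $j>l_2$, and $M_{ij}=1$ otherwise. Given a rank-$k$ matrix $X_{sol}\in\mR^{n\times n}$, we study
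\begin{equation}\label{eq:prob}
\min_X\ \|X\|_p\qquad\text{subject to}\qquad M\circ X=M\circ X_{sol}.
\end{equation}
Minimizers are always global. For a minimizer $\hat X$ we put $\mathbf{RMSE}=\|\hat X-X_{sol}\|_2$, the Frobenius norm of the error.

The exponents $p=2/L$ have a second meaning. Over $n\times n$ factors,
\[
\min\Big\{\sum_{i=1}^L\|A_i\|_2^2:\ A_1\cdots A_L=X\Big\}=L\,\|X\|_{2/L}^{2/L}
\]
(see \cite{DKS}, and \cite{KP} for recent work on the regularized problem). So (\ref{eq:prob}) also describes the linear network of depth $L$ that fits the observations with the smallest weights.

\subsection{Principal bases}

Let $\cE$ and $\cF$ be the spans of the last $n-l_1$ and the last $n-l_2$ coordinate vectors. The feasible points of (\ref{eq:prob}) are the matrices $X=X_{sol}+W$ where $W$ has its columns in $\cE$ and its rows in $\cF$. We call them \emph{completions}. This notion makes sense for arbitrary subspaces $\cE,\cF$, and the proofs use that generality.

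Let $\cU,\cV$ be the column and row spaces of $X_{sol}$, and let $P_{\cal S}$ denote the orthogonal projector onto a subspace ${\cal S}$. Choose orthonormal bases $\bU=[\bar u_1,\dots,\bar u_k]$ of $\cU$ and $\bV$ of $\cV$ such that
\[
\bU^TP_{\cE^\perp}\bU=\x=\diag(x_1,\dots,x_k),\qquad \bV^TP_{\cF^\perp}\bV=\y=\diag(y_1,\dots,y_k),
\]
with both diagonals nondecreasing. These are the principal bases of the theory of two subspaces \cite{Hal}. We call $x_i,y_j\in[0,1]$ the \emph{visibilities}, and write $X_{sol}=\bU C\bV^T$.

We have $x_1>0$ if and only if $\cU\cap\cE=\{0\}$. If $x_1,y_1>0$, then ${\rm rank}(X_{sol}+W)=k+{\rm rank}(W)$, so $X_{sol}$ is the only completion of minimal rank. The \emph{$\ell_0^*-\ell_p^*$-equivalence} holds when it is also the only minimizer of (\ref{eq:prob}).

Decompose
\[
\bar u_i=\sqrt{x_i}\,o_i+\sqrt{1-x_i}\,h_i,\qquad o_i\in\cE^\perp,\quad h_i\in\cE .
\]
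Each of $o_i,h_i$ is a unit vector, except that we take it to be zero when its coefficient is zero. These $2k$ vectors are mutually orthogonal, so $O=[o_1,h_1,\dots,o_k,h_k]$ is a contraction. Define $o_j',h_j',O'$ from $\bV$ and $\cF$ in the same way.

\subsection{The $2\times2$ problem}

Let $e_1,e_2$ be the standard basis of $\mR^2$, and let $u_x=(\sqrt x,\sqrt{1-x})^T$. For $x,y\in[0,1]$ and $z\in(0,1]$ define
\[
\kappa_p(x,y)=\min_{t\in\mR}\|u_xu_y^T-te_2e_2^T\|_p,\qquad \omega(x,z)=\sqrt{1+x\,\frac{1-z}{z}}.
\]
Thus $\kappa_p$ is the value of (\ref{eq:prob}) for a rank one $2\times2$ matrix of norm one. We will often use H\"older's inequality
\[
\|AB\|_p\le\|A\|_q\|B\|_r,\qquad \tfrac1p=\tfrac1q+\tfrac1r,
\]
which holds for all exponents in $(0,\infty]$ (see \cite{Bha}).

\begin{lemma}\label{lem:kappa}
Let $0<p\le\infty$.
\begin{enumerate}
\item[(a)] $\kappa_p$ is symmetric and continuous, $\sqrt{\max(x,y)}\le\kappa_p(x,y)\le1$, and $\kappa_p(0,y)=\sqrt y$.
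\item[(b)] If $x_0\le x$, there is a $2\times2$ contraction $R$ with $Ru_x=u_{x_0}$ and $Re_2\in\mR e_2$. Consequently, $\kappa_p$ is nondecreasing in each argument.
\item[(c)] If $\frac1p=\frac1r+\frac12$, then $\kappa_p(x,y)\le\omega(x,z)\,\kappa_r(z,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The choice $t=0$ gives the value $1$. So the minimum may be restricted to $|t|\le2$, which gives continuity. The first row and the first column have lengths $\sqrt x$ and $\sqrt y$ for every $t$. For $x=0$, take $t=\sqrt{1-y}$.

(b) Let $w_x=(\sqrt{1-x},-\sqrt x)^T$, a unit vector orthogonal to $u_x$. If $x_0=x$, take $R=I$. Otherwise take
\[
R=u_{x_0}u_x^T+\lambda w_{x_0}w_x^T,\qquad \lambda=\sqrt{\frac{x_0(1-x)}{x(1-x_0)}}\le1,
\]
which has $R_{12}=0$. Left multiplication by $R$ sends completions of $u_xu_y^T$ to completions of $u_{x_0}u_y^T$.

(c) The matrix $T=u_xu_z^T+\sqrt{x(1-z)/z}\;e_1w_z^T$ satisfies $Tu_z=u_x$, $T_{12}=0$ and $\|T\|_2=\omega(x,z)$. Multiply the optimal completion of $u_zu_y^T$ by $T$ and apply H\"older's inequality.
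\end{proof}

\section{Causal inference -- $\ell_0^*-\ell_p^*$ relaxation equivalence}

This section is deterministic. Its main result bounds every completion in terms of the $2\times2$ problem.

\begin{theorem}[\textbf{Reduction to $2\times2$ completions}]\label{thm:ineq}
Let $0<p\le1$, let $\cE,\cF$ be arbitrary subspaces, and suppose that $x_1,y_1>0$. Put $f_p(x)=\sqrt{\kappa_p(x,x)}$. Every completion $X$ of $X_{sol}=\bU C\bV^T$ satisfies
\begin{align}
\|X\|_p&\ \ge\ \kappa_p(x_1,y_1)\,\|X_{sol}\|_p,\label{eq:A}\\
\|X\|_p&\ \ge\ \|f_p(\x)\,C\,f_p(\y)\|_p.\label{eq:B}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

To see that these bounds are attained, take $C=\diag(\sigma_1,\dots,\sigma_k)$ with $\sigma_i\ge0$, and $W=-\sum_i\sigma_it_ih_ih_i'^T$. Then
\[
X_{sol}+W=O\Big[\bigoplus_i\sigma_i\big(u_{x_i}u_{y_i}^T-t_ie_2e_2^T\big)\Big]O'^T .
\]
With the optimal $t_i$, this completion satisfies
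\begin{equation}\label{eq:upper}
\|X_{sol}+W\|_p^p\le\sum_i\sigma_i^p\,\kappa_p(x_i,y_i)^p.
\end{equation}
Zero visibilities are allowed in (\ref{eq:upper}). Letting $\sigma_2,\dots,\sigma_k\to0$ shows that the constant in (\ref{eq:A}) is the best possible for every choice of the four subspaces. If $\x=\y$, then (\ref{eq:upper}) matches (\ref{eq:B}).

\begin{corollary}[\textbf{$\ell_0^*-\ell_p^*$-equivalence condition via the smallest visibilities}]\label{cor:eq}
Fix $\cU$, $\cV$ and $0<p\le1$.
\begin{enumerate}
\item[(a)] If $\kappa_p(x_1,y_1)<1$, then $X_{sol}=\bU\bV^T$ is not a minimizer of (\ref{eq:prob}).
\item[(b)] If $x_1,y_1>0$ and $\kappa_p(x_1,y_1)=1$, then every $X_{sol}$ with column space $\cU$ and row space $\cV$ is a minimizer.
\item[(c)] If $\kappa_p(x,y)=1$ for some $x<x_1$ and $y<y_1$, then every such $X_{sol}$ is the only minimizer.
\end{enumerate}
\end{corollary}
\begin{proof}
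Part (a) follows from (\ref{eq:upper}) with all $\sigma_i=1$, and part (b) from (\ref{eq:A}).

For (c), let $X=X_{sol}+W$ with $W\ne0$, and let $R=I-\epsilon P_{\cU^\perp}$ with $0<\epsilon<1$. Then $RX=X_{sol}+RW$ is a completion of $X_{sol}$ for the subspaces $R\cE,\cF$. For small $\epsilon$, the smallest visibility of $\cU$ relative to $R\cE$ still exceeds $x$. By (\ref{eq:A}) and Lemma \ref{lem:kappa}(b), $\|RX\|_p\ge\|X_{sol}\|_p$.

Since $R$ is a contraction, each singular value of $RX$ is at most the corresponding one of $X$. Since $\cU\cap\cE=\{0\}$, we have $P_{\cU^\perp}X=P_{\cU^\perp}W\neq0$, and so $\|RX\|_2<\|X\|_2$. Some singular value therefore decreases strictly, and $\|X\|_p>\|RX\|_p\ge\|X_{sol}\|_p$.
\end{proof}

\section{Typical worst case analysis of the $\ell_0^*-\ell_p^*$-equivalence}

We now adopt the model of \cite{CS1}. Each of $\cU,\cV$ is Haar distributed, and their joint law is arbitrary. Unless stated otherwise $l_1=l_2=l$, and
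\[
k/n\to\beta\in(0,1),\qquad l/n\to\eta\in(0,1).
\]
To apply Corollary \ref{cor:eq}, we need the limiting visibilities and the set where $\kappa_p=1$.

\subsection{The spectrum of the visibilities -- preliminaries}

The $x_i$ are distributed as the eigenvalues of $(A+B)^{-1}A$, where $A,B$ are independent $k\times k$ white Wishart matrices with $l$ and $n-l$ degrees of freedom. Put
\[
x_l=x_l(\beta,\eta)=\big(\sqrt{\eta(1-\beta)}-\sqrt{\beta(1-\eta)}\big)_+^2,\qquad
x_u=\big(\sqrt{\eta(1-\beta)}+\sqrt{\beta(1-\eta)}\big)^2,
\]
where $(\cdot)_+$ is the positive part. We use two known facts for $\beta<\eta$. First, $\frac1n\sum_i\delta_{x_i}$ converges weakly in probability to $(\beta+\eta-1)_+\delta_1+\varrho(x)dx$, where
\begin{equation}\label{eq:wachter}
\varrho(x)=\frac{\sqrt{(x_u-x)(x-x_l)}}{2\pi x(1-x)}\quad\text{on }[x_l,x_u],\qquad \varrho(x)=0\quad\text{elsewhere}.
\end{equation}
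This is Wachter's law \cite{Wac}, which \cite{CS1} derives by free probability. Second, by \cite[Theorem 1]{Joh} applied to the largest root $1-x_1$,
\begin{equation}\label{eq:edge}
x_1\to x_l\quad\text{in probability}.
\end{equation}
Enlarging $\cU$ can only decrease $x_1$. This removes the parity restriction on $k$ in \cite{Joh}, and it extends (\ref{eq:edge}) to $\beta\ge\eta$, where $x_l=0$. The same statements hold for the $y_j$.

\subsection{The symmetric $2\times2$ problem -- closed form expressions}

Fix $0<p\le1$ and $x\in(0,1]$, and consider $u_xu_x^T-te_2e_2^T$.

\medskip\noindent\underline{\textbf{1) The critical visibility.}}
For $t\le0$ the largest eigenvalue is at least $1$, so such $t$ cannot improve on $t=0$. For $t>0$ the trace is $1-t$ and the determinant is $-tx$. The eigenvalues are therefore $a>0>-b$, where
\[
t=1-a+b,\qquad x=\phi(a,b)\triangleq\frac{ab}{1-a+b}.
\]
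Conversely, every $(a,b)\in(0,1)^2$ with $\phi(a,b)=x$ arises from $t=1-a+b$. Since $1/\phi=\frac{1-a}{ab}+\frac1a$, the function $\phi$ is strictly increasing in each variable on $(0,1)^2$. It tends to $0$ along rays into the origin. Hence it maps $\{a,b>0:a^p+b^p<1\}$ onto $(0,\gamma_p)$, where
\begin{equation}\label{eq:gamma}
\gamma_p\triangleq\sup\{\phi(a,b):\ a,b>0,\ a^p+b^p=1\}.
\end{equation}
So $\kappa_p(x,x)<1$ exactly when $x<\gamma_p$. The same description shows that $\gamma_p$ is nondecreasing in $p$.

\medskip\noindent\underline{\textbf{2) Values of $\gamma_p$.}}
For $p=1$ we have $\phi=a/2$ on the constraint, so $\gamma_1=\frac12$. For $p=\frac12$, put $a=c^2$ and $b=(1-c)^2$. Then $\phi=c^2(1-c)/2$, so $\gamma_{1/2}=\frac2{27}$.

For $p<1$ we have $\phi\le a$ and $\phi\le b/(1-a^p)=b^{1-p}$ on the constraint. The supremum is therefore attained at an interior point, where the Lagrange condition reads $(1+b)b^p=(1-a)a^p$. For $p=\frac23$, put $a=c^3$ and $b=d^3$ with $c^2+d^2=1$. After division by $(1+d)(1-c)(c+d)$, the condition becomes $c-d=cd$. The common value $m$ satisfies $m^2=1-2m$, so $m=\sqrt2-1$. Then $a-b=m(1+m)=1-m$, and $\gamma_{2/3}=m^3/m=3-2\sqrt2$.

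Finally, let $p\to0$. The choice $a=b$ gives $\gamma_p\ge4^{-1/p}$. If $a\le p$, then $\phi\le ab/(1-p)\le4^{-1/p}/(1-p)$. If $a>p$, then $b^p<1-p^p\le p\log(1/p)$, so $\phi\le b^{1-p}=o(4^{-1/p})$. Hence $\gamma_p\sim4^{-1/p}$.

\medskip\noindent\underline{\textbf{3) The minimizer for $0<x<\gamma_p$.}}
The minimum is now attained at some $t>0$. Write $t=e^{-2\tau}$ and $a/b=e^{2s}$. The relations $ab=tx$ and $a-b=1-t$ become
\[
\sinh\tau=\sqrt x\,\sinh s,\qquad a^p+b^p=2x^{p/2}e^{-p\tau}\cosh(ps),
\]
and $s\in\mR$ parametrizes $t\in(0,\infty)$ bijectively. The derivative of $\log(a^p+b^p)$ in $s$ is $p(\tanh(ps)-\tau')$, and $\tau'/\sqrt{1-\tau'^2}=\sqrt{x/(1-x)}\,\cosh s$. This derivative therefore has the sign of
\[
\chi(s)-\sqrt{\frac{x}{1-x}},\qquad\text{where}\quad \chi(s)\triangleq\frac{\sinh(ps)}{\cosh s}.
\]
We have $\chi\le0$ for $s\le0$, and $(\log\chi)'=p\coth(ps)-\tanh s$ is strictly decreasing for $s>0$. So there are at most two zeros, and only the smallest can be a minimum. A minimum exists, so the sign does change there from negative to positive, which forces $\chi'>0$ at that zero. By the implicit function theorem, the zero depends smoothly on $x$. At it, $\tanh\tau=\tau'\tanh s=\tanh(ps)\tanh s$, and $t=(1-\tanh\tau)/(1+\tanh\tau)$.

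\begin{lemma}\label{lem:scalar}
Let $0<p\le1$. Then $\kappa_p(x,x)=1$ if and only if $x\ge\gamma_p$. One has
\[
\gamma_1=\tfrac12,\qquad\gamma_{2/3}=3-2\sqrt2,\qquad\gamma_{1/2}=\tfrac2{27},\qquad\gamma_p\sim4^{-1/p}\ \text{ as }p\to0.
\]
On $(0,\gamma_p)$ the function $\kappa_p(x,x)$ is smooth, and the optimal $t$ is
\begin{equation}\label{eq:t}
t_p(x)=\frac{\cosh((1-p)s)}{\cosh((1+p)s)},\quad\text{where $s$ is the smallest positive root of}\quad\frac{\sinh(ps)}{\cosh s}=\sqrt{\frac x{1-x}}.
\end{equation}
\end{lemma}
\begin{proof}
This collects steps 1)--3). The case $x=0$ is covered by Lemma \ref{lem:kappa}(a).
\end{proof}

\subsection{$\ell_0^*-\ell_p^*$-equivalence via the spectral edge}

It remains to compare $x_l$ with $\gamma_p$. For $\beta\le\eta$ we have $\sqrt{x_l}=\sin(\arcsin\sqrt\eta-\arcsin\sqrt\beta)$, and otherwise $x_l=0$. In both cases $x_l-\gamma_p$ has the sign of
\begin{equation}\label{eq:angles}
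\arcsin\sqrt\eta-\arcsin\sqrt{\gamma_p}-\arcsin\sqrt\beta .
\end{equation}

\begin{theorem}[\textbf{$\ell_p^*$ -- phase transition -- typical worst case}]\label{thm:pt}
Let $0<p\le1$, and let $\cU,\cV$ be Haar distributed with an arbitrary joint law. With $\gamma_p$ as in (\ref{eq:gamma}), set
\[
\boxed{\ \beta_p(\eta)=\Big(\sqrt{\eta(1-\gamma_p)}-\sqrt{\gamma_p(1-\eta)}\Big)_+^2\ }
\]
The following statements hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $\beta<\beta_p(\eta)$, then every $X_{sol}$ with column space $\cU$ and row space $\cV$ is the unique minimizer of (\ref{eq:prob}).
\item[(b)] If $\beta>\beta_p(\eta)$, then some such $X_{sol}$, with all nonzero singular values equal to one, is not a minimizer. When $\cU=\cV$, one may take $X_{sol}=P_\cU$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\beta<\beta_p(\eta)$, then (\ref{eq:angles}) is positive. By (\ref{eq:edge}), $x_1,y_1>\gamma_p$ with probability tending to one. Since $\kappa_p(\gamma_p,\gamma_p)=1$, Corollary \ref{cor:eq}(c) applies.

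If $\beta>\beta_p(\eta)$, then (\ref{eq:angles}) is negative, and $x=\max(x_1,y_1)<\gamma_p$ with probability tending to one. Then $\kappa_p(x_1,y_1)\le\kappa_p(x,x)<1$, and Corollary \ref{cor:eq}(a) applies. When $\cU=\cV$, choose $\bV=\bU$.
\end{proof}

For $p=1$ and $\eta\ge\frac12$ this is the curve $\frac12-\sqrt{\eta-\eta^2}$ of \cite{CS1}. For $p=\frac12$ it is $\frac1{27}\big(5\sqrt\eta-\sqrt{2-2\eta}\big)_+^2$. In general, a rank proportional to $n$ can be recovered in the worst case exactly when the treatment starts after time $\gamma_p$. As $p\to0$,
\[
\eta-\beta_p(\eta)\sim2\sqrt{\eta(1-\eta)}\;2^{-1/p}.
\]
For deep factorizations, every two additional factors thus asymptotically halve the gap to rank minimization.

The fraction of control units and the time of the treatment need not be equal.

\begin{corollary}[\textbf{$\ell_p^*$ -- phase transition -- rectangular block}]
Let $l_i/n\to\eta_i\in(0,1)$ for $i=1,2$. Theorem \ref{thm:pt}, without its last sentence, holds with the threshold
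\[
\beta_p(\eta_1,\eta_2)=\sup\big\{\beta\in(0,1):\ \kappa_p\big(x_l(\beta,\eta_1),x_l(\beta,\eta_2)\big)=1\big\},\qquad\sup\emptyset=0.
\]
\end{corollary}
\begin{proof}
Since $\kappa_p(0,y)=\sqrt y$ and $x_l<1$, the set lies in $(0,\min(\eta_1,\eta_2))$. On that interval both edges are strictly decreasing in $\beta$. Below the threshold, choose a larger $\beta'$ in the set and apply (\ref{eq:edge}) and Corollary \ref{cor:eq}(c), with $x=x_l(\beta',\eta_1)$ and $y=x_l(\beta',\eta_2)$. Above the threshold, apply (\ref{eq:edge}), the continuity of $\kappa_p$, and Corollary \ref{cor:eq}(a).
\end{proof}

\subsection{The minimizer above the phase transition}

The bound (\ref{eq:B}) uses all the visibilities. This lets us solve (\ref{eq:prob}) completely for a class of matrices that contains the worst case matrix $P_\cU$.

\begin{theorem}[\textbf{$\ell_p^*$ -- global minimizer}]\label{thm:min}
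Let $0<p\le1$ and $l_1=l_2$. Let $X_{sol}=\sum_i\sigma_i\bar u_i\bar u_i^T$, where $\bU$ is a principal basis and all $\sigma_i>0$. Suppose that no $x_i$ equals $0$ or $\gamma_p$. Then (\ref{eq:prob}) has exactly one minimizer,
\[
\hat X=X_{sol}-\sum_{i:\,x_i<\gamma_p}\sigma_i\,t_p(x_i)\,h_ih_i^T .
\]
\end{theorem}
\begin{proof}
Here $C=\diag(\sigma_i)$ and $\y=\x$. By (\ref{eq:upper}) and Lemma \ref{lem:scalar}, $\hat X=X_{sol}+\hat W$ attains the bound (\ref{eq:B}). So $\hat X$ is a minimizer, and every minimizer $X=X_{sol}+W$ attains that bound. We prove uniqueness by differentiating (\ref{eq:B}).

Let $K$ be symmetric and let $R=I+\epsilon K$, with $\epsilon$ near zero. Then $RX$ is a completion of $RX_{sol}$ for the subspaces $R\cE,\cF$. Put
\[
S=(\bU^TR^2\bU)^{1/2},\qquad Q=R\bU S^{-1},\qquad G=Q^TP_{(R\cE)^\perp}Q.
\]
The columns of $Q$ are orthonormal, and $RX_{sol}=QSC\bU^T$. After diagonalizing $G$, inequality (\ref{eq:B}) reads
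\begin{equation}\label{eq:touch}
\|RX\|_p^p\ge\|f_p(G)\,SC\,f_p(\x)\|_p^p,
\end{equation}
with equality at $\epsilon=0$.

Extend $f_p$ by the value $1$ to the right of $1$. It is then smooth and positive near every $x_i$. So the matrix on the right of (\ref{eq:touch}) is invertible and smooth in $\epsilon$, and the right side is differentiable. It does not depend on $X$.

For the left side, write $XX^T=BB^T$ with $B$ of full column rank. Then $\|RX\|_p^p=\tr(B^TR^2B)^{p/2}$, whose derivative at $\epsilon=0$ is $p\,\tr\big(K(XX^T)^{p/2}\big)$. The two sides of (\ref{eq:touch}) touch at $\epsilon=0$, so their derivatives agree. As $K$ is arbitrary, $(XX^T)^{p/2}$ is the same for all minimizers. Hence $XX^T=\hat X\hat X^T$.

Let $\Pi$ be a linear map that vanishes on $\cU$ and is the identity on $\cE$. Then $\Pi X=W$ and $(I-\Pi)X=X_{sol}$, and similarly for $\hat X$. It follows that
\[
WW^T=\hat W\hat W^T,\qquad WX_{sol}^T=\hat WX_{sol}^T.
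\]
The second identity gives $(W-\hat W)\bar u_i=0$. Both $W$ and $\hat W$ annihilate $o_i$, so $(W-\hat W)h_i=0$ for all $i$. Thus $W-\hat W$ is orthogonal to $\hat W$ in the trace inner product. The first identity gives $\|W\|_2=\|\hat W\|_2$, and so $W=\hat W$.
\end{proof}

\begin{corollary}[\textbf{Exact error and rank}]
Let $X_{sol}=P_\cU$ with $\cU$ Haar distributed, and let $\beta<\eta$. Then, in probability,
\[
\frac{\mathbf{RMSE}^2}{n}\to\int_0^{\gamma_p}t_p(x)^2\varrho(x)\,dx,\qquad
\frac{{\rm rank}(\hat X)}{n}\to\beta+\int_0^{\gamma_p}\varrho(x)\,dx .
\]
\end{corollary}
\begin{proof}
For $k\le l$ we have $x_1>0$ almost surely, and the visibilities in $(0,1)$ have a joint density. So Theorem \ref{thm:min} applies almost surely. It gives
\[
\mathbf{RMSE}^2=\sum_{i:\,x_i<\gamma_p}t_p(x_i)^2,\qquad {\rm rank}(\hat X)=k+\#\{i:x_i<\gamma_p\}.
\]
Both sums are taken over bounded functions of $x_i$ that are continuous on $(0,1]\setminus\{\gamma_p\}$ and vanish at $1$. Now apply (\ref{eq:wachter}).
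\end{proof}

Both integrals are positive exactly when $\beta>\beta_p(\eta)$. The way recovery fails depends on $p$. For $p=1$, (\ref{eq:t}) gives $t_1(x)=1-2x$, so the error in each direction grows continuously from zero. For $p<1$, the root $s$ stays below the maximizer of $\chi$, so $t_p$ stays bounded away from zero and the error jumps. For example, $t_{1/2}(x)\to\frac23$ as $x\uparrow\frac2{27}$, where $s=\log2$.

\subsection{Numerical values}

The table evaluates the formula for $\beta_p(\eta)$. No simulation is involved.
\begin{center}
\begin{tabular}{ccc|cccc}
$p$ & depth & $\gamma_p$ & $\eta=0.3$ & $\eta=0.5$ & $\eta=0.8$ & $\eta=0.95$\\\hline
$1$ & $2$ & $0.500$ & $0$ & $0$ & $0.100$ & $0.282$\\
$2/3$ & $3$ & $0.172$ & $0.023$ & $0.123$ & $0.395$ & $0.631$\\
$1/2$ & $4$ & $0.074$ & $0.090$ & $0.238$ & $0.546$ & $0.769$\\
$\to0$ & $\to\infty$ & $0$ & $0.300$ & $0.500$ & $0.800$ & $0.950$
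\end{tabular}
\end{center}
At $\eta=0.8$, passing from two factors to three nearly quadruples the recoverable rank.

\section{Conclusion}

The worst case PT of \cite{CS1} is one end of an explicit family of curves, whose other end is the rank minimization limit $\beta=\eta$. The penalty enters each curve only through the constant $\gamma_p$, which comes from a $2\times2$ matrix. The same reduction gives the minimizer and its error for the symmetric worst case matrices.

These results describe what a penalty selects. They do not show that a descent method finds the global minimizer. Nor do they give a computational gain in the noiseless model, where the completion of minimal rank is already given by the block formula $X_{21}X_{11}^{+}X_{12}$. We have not treated the critical case $\beta=\beta_p(\eta)$. For independent singular \emph{vectors}, the setting of \cite{CS2}, Theorem \ref{thm:pt}(a) gives a lower bound on the threshold, and its exact value for $p<1$ remains open.

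\appendix
\section{Proof of Theorem \ref{thm:ineq}}\label{app}

The proof is an induction on $1/p$. The subspaces change at each step, so we prove a statement that is uniform in them. Call a pair $(f,g)$ of functions $(0,1]\to[0,\infty)$ \emph{$p$-admissible} if
\[
\|f(\x)\,C\,g(\y)\|_p\le\|X\|_p
\]
for all $\cU,\cV,\cE,\cF$ with $x_1,y_1>0$, all principal bases, all $C\in\mR^{k\times k}$, and all completions $X$ of $\bU C\bV^T$. By transposition, $(f,g)$ is $p$-admissible if and only if $(g,f)$ is.

We write $\langle A,B\rangle=\tr A^TB$, and $r'$ for the conjugate exponent of $r\in[1,\infty]$. We use the duality of $\|\cdot\|_r$ and $\|\cdot\|_{r'}$, and two published inequalities for positive semidefinite $A,B$ and arbitrary $H$:
\begin{align}
\tr(B^{1/2}AB^{1/2})^m&\le\tr A^mB^m &&(m\ge1),\label{eq:LT}\\
2\|A^{1/2}HB^{1/2}\|_r&\le\|AH+HB\|_r &&(1\le r\le\infty).\label{eq:AGM}
\end{align}
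The first is the Lieb--Thirring inequality (see \cite{Ara}). The second is the matrix arithmetic-geometric mean inequality \cite{BD}.

\begin{lemma}\label{lem:block}
Let $2\le q\le\infty$, let $K_1,\dots,K_k$ be $2\times2$ matrices with $\|K_i\|_q\le1$, and let $N\in\mR^{k\times k}$. Then the block matrix $[N_{ij}K_i]_{i,j}$ has $q$-norm at most $\|N\|_q$.
\end{lemma}
\begin{proof}
The block matrix equals $K(N\otimes I_2)$, where $K=\bigoplus_iK_i$. This settles $q=\infty$. For $q<\infty$, apply (\ref{eq:LT}) with $A=K^TK$, $B=NN^T\otimes I_2$ and $m=q/2$:
\[
\|K(N\otimes I_2)\|_q^q\le\sum_i\|K_i\|_q^q\,\big((NN^T)^{q/2}\big)_{ii}\le\|N\|_q^q.\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Convex exponents}]\label{lem:base}
\leavevmode
\begin{enumerate}
\item[(a)] For $1\le r\le2$ and $y_0\in(0,1]$, the pair $\big(\kappa_r(\cdot,y_0),\mathbf 1_{[y_0,1]}\big)$ is $r$-admissible.
\item[(b)] For $1\le r\le\infty$, the pair $(f_r,f_r)$ is $r$-admissible, where $f_r(x)=\sqrt{\kappa_r(x,x)}$.
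\end{enumerate}
\end{lemma}
\begin{proof}
Let $X=\bU C\bV^T+W$ be a completion and put $\tilde X=O^TXO'$. Then $\|\tilde X\|_r\le\|X\|_r$, and the $2\times2$ blocks of $\tilde X$ are
\begin{equation}\label{eq:blocks}
\tilde X_{ij}=C_{ij}\,u_{x_i}u_{y_j}^T+(h_i^TWh_j')\,e_2e_2^T.
\end{equation}
The number $\kappa_r(x,y)$ is the distance from a point to a line in a normed space. By duality,
\begin{equation}\label{eq:dual}
\kappa_r(x,y)=\max\{u_x^TZu_y:\ Z_{22}=0,\ \|Z\|_{r'}\le1\}.
\end{equation}

(a) Put $g=\mathbf 1_{[y_0,1]}$. If $y_j\ge y_0$, let $R_j$ be the contraction of Lemma \ref{lem:kappa}(b) that sends $u_{y_j}$ to $u_{y_0}$. Otherwise let $R_j=0$. The matrix $[\tilde X_{ij}R_j^T]$ has $r$-norm at most $\|X\|_r$. Its $(i,j)$ block is $C_{ij}g(y_j)u_{x_i}u_{y_0}^T$ plus a multiple of $e_2e_2^T$.

Let $Z_i$ attain (\ref{eq:dual}) for $(x_i,y_0)$. Since $r'\ge2$, Lemma \ref{lem:block} gives, for every $N$,
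\[
\sum_{i,j}N_{ij}\,\kappa_r(x_i,y_0)\,C_{ij}\,g(y_j)=\big\langle[N_{ij}Z_i],[\tilde X_{ij}R_j^T]\big\rangle\le\|N\|_{r'}\|X\|_r .
\]
Maximizing over $\|N\|_{r'}\le1$ proves (a).

(b) For $x=y$, the maximizer $Z$ in (\ref{eq:dual}) may be taken symmetric. It is nonzero and $Z_{22}=0$, so we can write
\[
Z=cd^T+dc^T,\qquad c\in\mR e_1,\qquad\|c\|_2=\|d\|_2 .
\]
The vectors $c+d$ and $c-d$ are orthogonal, and $2Z=(c+d)(c+d)^T-(c-d)(c-d)^T$. Therefore $(Z^2)^{1/2}=cc^T+dd^T$, and the $2\times2$ matrix $[c,d]$ has $2r'$-norm at most one. The numbers $a=c^Tu_x$ and $b=d^Tu_x$ satisfy $2ab=\kappa_r(x,x)>0$. After changing the signs of both $c$ and $d$ if needed, $a,b>0$.

Denote these objects by $c_i,d_i,a_i,b_i$ for $x=x_i$, and by $c_j',d_j',a_j',b_j'$ for $x=y_j$. Put $K_i=[c_i,d_i]$ and $L_j=[d_j',c_j']$. The $(2,2)$ entry of $K_iL_j^T=c_id_j'^T+d_ic_j'^T$ is zero, so (\ref{eq:blocks}) gives
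\[
\langle K_iL_j^T,\tilde X_{ij}\rangle=C_{ij}(a_ib_j'+b_ia_j')\triangleq J_{ij}.
\]
Given $N$, use its singular value decomposition to write $N=N_1N_2^T$ with $\|N_1\|_{2r'}^2=\|N_2\|_{2r'}^2=\|N\|_{r'}$. Then
\[
[N_{ij}K_iL_j^T]=[(N_1)_{ij}K_i]\;[(N_2)_{ij}L_i]^T .
\]
By Lemma \ref{lem:block} with $q=2r'$ and H\"older's inequality, this matrix has $r'$-norm at most $\|N\|_{r'}$. Pairing it with $\tilde X$ gives $\langle N,J\rangle\le\|N\|_{r'}\|X\|_r$. Hence $\|J\|_r\le\|X\|_r$.

Now apply (\ref{eq:AGM}) with $A=\diag(a_i/b_i)$, $B=\diag(a_j'/b_j')$ and $H_{ij}=b_iC_{ij}b_j'$. Here $AH+HB=J$ and $2A^{1/2}HB^{1/2}=f_r(\x)Cf_r(\y)$, which proves (b).
\end{proof}

The next lemma carries admissibility into the nonconvex range.

\begin{lemma}[\textbf{Splitting off one factor}]\label{lem:step}
Let $0<r\le\infty$ and $\frac1p=\frac1r+\frac12$. Suppose that $(f,g)$ is $r$-admissible, that $f>0$, and that
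\[
0\le\tilde f(x)\le\omega(x,z)f(z)\qquad\text{for all }x,z\in(0,1].
\]
Then $(\tilde f,g)$ is $p$-admissible.
\end{lemma}
\begin{proof}
Let $X$ be a completion of $\bU C\bV^T$, and let $T\in\mR^{n\times n}$ be invertible. Put $\tilde\cU=T^{-1}\cU$ and $\tilde\cE=T^{-1}\cE$. Let $\tilde U$ be a principal basis of $\tilde\cU$ relative to $\tilde\cE$, with columns
\[
\tilde u_j=\sqrt{z_j}\,\tilde o_j+\sqrt{1-z_j}\,\tilde h_j,
\]
and put $\z=\diag(z_j)$. All $z_j$ are positive because $\tilde\cU\cap\tilde\cE=\{0\}$. Define the invertible matrix $N$ by $T\tilde U=\bU N$. Then $T^{-1}X$ is a completion of $\tilde U(N^{-1}C)\bV^T$ for the subspaces $\tilde\cE,\cF$. By admissibility,
\begin{equation}\label{eq:rest}
\|f(\z)N^{-1}Cg(\y)\|_r\le\|T^{-1}X\|_r .
\end{equation}

We next bound $\|T\|_2$ from below. For each $j$ with $z_j<1$, let $\tilde w_j=\sqrt{1-z_j}\,\tilde o_j-\sqrt{z_j}\,\tilde h_j$. These vectors and the $\tilde u_j$ together form an orthonormal family. The difference $\tilde w_j-\sqrt{(1-z_j)/z_j}\;\tilde u_j$ lies in $\tilde\cE$, which $T$ maps onto $\cE$. Consequently,
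\[
\|T\tilde u_j\|_2^2=\sum_iN_{ij}^2,\qquad
\|T\tilde w_j\|_2^2\ge\frac{1-z_j}{z_j}\,\|P_{\cE^\perp}T\tilde u_j\|_2^2=\frac{1-z_j}{z_j}\sum_ix_iN_{ij}^2 .
\]
Summing over the family gives
\begin{equation}\label{eq:factor}
\|T\|_2^2\ge\sum_{i,j}N_{ij}^2\,\omega(x_i,z_j)^2\ge\|\tilde f(\x)Nf(\z)^{-1}\|_2^2 .
\end{equation}
We have $\tilde f(\x)Cg(\y)=\big(\tilde f(\x)Nf(\z)^{-1}\big)\big(f(\z)N^{-1}Cg(\y)\big)$. So H\"older's inequality, (\ref{eq:rest}) and (\ref{eq:factor}) yield
\[
\|\tilde f(\x)Cg(\y)\|_p\le\|T\|_2\,\|T^{-1}X\|_r .
\]
Choose $T=(XX^T+\epsilon I)^{p/4}$ with $\epsilon>0$. Each nonzero singular value $\sigma$ of $X$ becomes $\sigma(\sigma^2+\epsilon)^{-p/4}\le\sigma^{1-p/2}$ in $T^{-1}X$. Since $1-p/2=p/r$, it follows that $\|T^{-1}X\|_r\le\|X\|_p^{1-p/2}$. As $\epsilon\to0$ we have $\|T\|_2\to\|X\|_p^{p/2}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
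\underline{\textbf{Inequality (\ref{eq:A}).}} Fix $y_0\in(0,1]$. Write $\frac1p=\frac1r+\frac m2$ with $r\in[1,2]$ and an integer $m\ge0$. Start from Lemma \ref{lem:base}(a) and apply Lemma \ref{lem:step} $m$ times. Its hypotheses hold at each step by Lemma \ref{lem:kappa}(a) and (c). We obtain that $\big(\kappa_p(\cdot,y_0),\mathbf 1_{[y_0,1]}\big)$ is $p$-admissible. With $y_0=y_1$, the monotonicity of $\kappa_p$ gives
\[
\|X\|_p\ge\|\kappa_p(\x,y_1)\,C\|_p\ge\kappa_p(x_1,y_1)\|C\|_p=\kappa_p(x_1,y_1)\|X_{sol}\|_p .
\]

\underline{\textbf{Inequality (\ref{eq:B}).}} Lemma \ref{lem:base}(b) covers $0\le\frac1r\le1$. It is therefore enough to pass from any exponent $r$ to the exponent $p$ given by $\frac1p=\frac1r+1$. Let $\frac1q=\frac1r+\frac12$. Two applications of Lemma \ref{lem:kappa}(c), with the symmetry of $\kappa_q$, give
\[
\kappa_p(x,x)\le\omega(x,z)\,\kappa_q(x,z)\le\omega(x,z)^2\,\kappa_r(z,z).
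\]
That is, $f_p(x)\le\omega(x,z)f_r(z)$.

Suppose that $(f_r,f_r)$ is $r$-admissible. By Lemma \ref{lem:step}, $(f_p,f_r)$ is $q$-admissible, and by transposition so is $(f_r,f_p)$. A second application of Lemma \ref{lem:step} shows that $(f_p,f_p)$ is $p$-admissible. This is (\ref{eq:B}).
\end{proof}

\end{document}
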